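# WHEN CAN HIDDEN TRUST BE LEARNED? TOTAL POSITIVITY AND ONE BIT OF FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm that advises a person must learn how that person's trust reacts to advice, although it never observes trust. Existing guarantees assume that the trust model is identifiable, that its filter forgets, or that observations reveal the hidden state. We instead use the fact that trust is ordered. Suppose that trust has $n$ levels, that its transition kernels are totally positive of order $r$, and that the person may supply a noisy feedback bit that increases with trust and does not affect the dynamics. For fixed $n\ge4$, we prove that near-optimal advice is learnable from polynomially many episodes exactly when the bit is supplied and $r\ge n-1$. In that case it is also learnable in polynomial time, with no rank, mixing, reachability or identifiability condition. In every other case with $r\ge2$, the sample complexity is quasi-polynomial, with upper and lower bounds that match up to a constant in the exponent. In particular, accept/reject responses alone do not permit polynomial learning, even under total positivity of all orders. The main tool is an inequality showing that any information about trust that survives $n-1$ steps appears in the feedback from those steps.

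## 1 INTRODUCTION

In many decision-support systems, an algorithm proposes an action and a person decides whether to take it. Good advice must anticipate that decision (Grand-Clément & Pauphilet, 2026). It must also anticipate how today's outcome will change the person's willingness to listen tomorrow. Anonymous (2026) models this willingness as a hidden trust state driven by the executed action, and derives the corresponding belief MDP.

The learning guarantee in that work assumes a finite list of candidate models, a training trajectory that separates them at a linear rate, and exponential filter forgetting. Its experiments suggest that identifying the model is unnecessary. This leaves a basic question open: which trust dynamics can an advisor learn to handle, and what must it observe?

General results on partially observed control do not answer this question. A binary response has fewer values than trust has levels. Longer observation does not always help, because a bad outcome can collapse several levels into one. Trust does, however, have an order that common models of its evolution respect. We show that this order can replace rank conditions, and we determine how much of it is needed. Our contributions are as follows.

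- We prove a reconstruction inequality for totally positive hidden chains. Its constant does not depend on the transition kernels, which may be singular and may change at every step.
- We use it to learn near-optimal advice in polynomial time for every fixed number of trust levels, given one feedback bit per step.
- We prove that polynomial learning fails if the bit is removed or if the order of total positivity is lowered from $n-1$ to $n-2$. Table 1 gives the full classification.

**Table 1:** Worst-case number of episodes needed for accuracy $\varepsilon$, with $U$ recommendations, $X$ physical states and horizon $H$. We fix $n\ge4$ and a signal gap $\Delta\le1/(n+1)$, and omit factors polynomial in $H,X,1/\varepsilon$. Logarithmic exponents refer to the range $H,X\le1/\varepsilon$.

| Advisor observes | $r=1$ | $2\le r\le n-2$ | $r\ge n-1$ |
|---|---|---|---|
| Response only | $U^{\Theta(H)}$ | $U^{\Theta(\log(1/\varepsilon))}$ | $U^{\Theta(\log(1/\varepsilon))}$ |
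| Response and feedback bit | $U^{\Theta(H)}$ | $U^{\Theta(\log(1/\varepsilon))}$ | $U^{\Theta(n)}$ |

## 2 RELATED WORK

**Adherence and Trust.** Chen et al. (2024) learn advice when adherence depends on the observed state. Pulick et al. (2026) obtain regret bounds under endogenous adherence with an observed engagement state. Chen et al. (2020) plan with hidden trust. We take our interaction model from Anonymous (2026), in episodic form, and add the optional feedback bit.

**Learning under Partial Observability.** Combination locks make general POMDPs exponentially hard to learn (Krishnamurthy et al., 2016; Jin et al., 2020). Polynomial sample bounds hold when a short future reveals the state distribution (Liu et al., 2022) or a short past determines the state (Efroni et al., 2022). Golowich et al. (2022) learn observable POMDPs in quasi-polynomial time. Kwon et al. (2024) give a sample-efficient method for a fixed number of latent contexts that never change. Our polynomial class lies in none of these families.

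B-stable and well-conditioned predictive state representations give abstract sufficient conditions for sample efficiency (Chen et al., 2023; Liu et al., 2023). Proposition 1 below is a variant of that theory which tolerates an additive error. Its proof uses value representations in the manner of Uehara et al. (2022) and a disagreement loop like that of Kwon et al. (2024). The new contributions are the reconstruction inequality, the polynomial-time algorithm and the sharp boundary.

**Total Positivity.** Total positivity of order two is a classical source of structural results for known POMDPs (Lovejoy, 1987). Variation diminution (Karlin, 1968) has been applied to observability operators of linear systems (Grussler et al., 2021). Our reconstruction property is a quantitative, controlled relative of detectability in filtering (van Handel, 2009).

## 3 PRELIMINARIES

### 3.1 Human-in-the-Loop Decision Process

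There are $X$ physical states, $U\ge2$ recommendations and $n\ge2$ trust levels. An episode has $H$ steps. It starts from a fixed physical state $x_1$ and hidden trust $\theta_1\sim\mu$ on $[n]=\{1,\dots,n\}$. Step $t$ proceeds as follows.

1. The advisor recommends $a_t$. The person accepts ($o_t=1$) with probability $p(\theta_t)$, where $p$ may depend on $(t,x_t,a_t)$.
2. The executed action $u_t$ is $a_t$ after acceptance and a fallback $g^b(x_t)$ otherwise. The reward is $R_t(x_t,u_t)\in[0,1]$.
3. If feedback is available, the advisor sees $s_t\sim\mathrm{Bernoulli}(f(\theta_t))$, where $f$ may depend on $(t,x_t,a_t,o_t)$.
4. The next states are $x_{t+1}\sim P_X(\cdot\mid t,x_t,u_t)$ and $\theta_{t+1}\sim P(\theta_t,\cdot)$. The kernel $P$ may depend on $(t,x_t,a_t,o_t,x_{t+1})$, but not on $s_t$.

The bit could be a thumbs-up or an indicator of hesitation. It differs from the response in that it does not change what happens next. The learner knows $R$ and $g^b$, but none of $\mu,p,f,P_X,P$.

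Write $y=(o,x',s)$ for the observation of one step. Its joint probability with the trust transition is the matrix

$$T_t(x,a,y)=F_sK. \tag{1}$$

Here $F_1=\operatorname{diag}(f)$, $F_0=I-F_1$, and $K=P_X(x'\mid t,x,u)\operatorname{diag}(p^o(1-p)^{1-o})P$. Without feedback we omit $s$ and $F_s$.

For a sequence $\omega$ of recommendations and observations, let $T_\omega$ be the product of these matrices. Let $\pi(\omega)$ be the product of the recommendation probabilities under a policy $\pi$. From trust distribution $v$, the probability of $\omega$ is $\pi(\omega)vT_\omega\mathbf1$. A policy is $\varepsilon$-optimal if its expected total reward is within $\varepsilon$ of that of the best history-dependent policy.

### 3.2 Ordered Trust

A matrix is $\mathrm{TP}_r$ if all its minors of order at most $r$ are nonnegative. For a trust kernel, $\mathrm{TP}_1$ is no restriction and $\mathrm{TP}_2$ is the monotone likelihood ratio property. A vector $f$ is *$\Delta$-increasing* if $f(\theta+1)-f(\theta)\ge\Delta$ for all $\theta<n$. For known $n$ and $\Delta>0$, we study two classes.

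- $\mathfrak F_r$: feedback is available, every $f$ is $\Delta$-increasing, and every trust kernel is $\mathrm{TP}_r$. Acceptance probabilities are arbitrary.
- $\mathfrak R_r$: there is no feedback, every $p$ is $\Delta$-increasing, and every trust kernel is $\mathrm{TP}_r$.

In both classes the matrices $K$ in (1) are $\mathrm{TP}_r$.

## 4 LEARNING TO ADVISE WITHOUT IDENTIFYING TRUST

### 4.1 Reconstruction from Short Windows

Fix a step $t$ and a physical state $x$. For a signed row vector $v\in\mathbb R^n$, define

$$\|v\|_{(k)}=\max_\pi\sum_\omega\pi(\omega)\,|vT_\omega\mathbf1|,$$

where $\omega$ ranges over the next $\min(k,H+1-t)$ steps. If $v$ is a difference of two beliefs, this measures how well $k$ steps can distinguish them. For $\Lambda\ge1$, call a model *$(L,\Lambda,\eta)$-reconstructible* if

$$\|v\|_{(H)}\le\Lambda\|v\|_{(L)}+\eta\|v\|_1\qquad\text{for all }t,x,v. \tag{2}$$

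This condition allows distinct beliefs to be indistinguishable forever. It requires only that a difference which matters later be visible soon.

### 4.2 Learning by Elimination

**Algorithm 1** takes a model class and a tolerance $\xi$. It keeps a list of policies, initially containing the uniform policy.

1. For each newly listed $\pi$ and each $t\le H$, run the experiment that follows $\pi$ before step $t$ and recommends uniformly from step $t$ on. Estimate its trajectory law within $\xi$ in $\ell_1$.
2. Discard every model whose law in some experiment is farther than $\xi$ from the estimate.
3. If two survivors have laws more than $\varepsilon/H$ apart under some policy, list that policy and repeat. Otherwise return a survivor and its optimal policy.

### 4.3 Polynomial-Time Learning

Algorithm 1 searches over models and need not be computationally efficient. Algorithm 2 fits no model. It combines point-based backups (Pineau et al., 2003) with backward policy search (Bagnell et al., 2003) and layerwise policy covers (Misra et al., 2020).

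Put $L=n-1$. A *window* $\sigma$ records the physical states, recommendations and responses of $L$ consecutive steps, omitting the feedback string $s\in\{0,1\}^L$. Given parameters $C$ and $\xi$, let $\mathcal G(I)$ be the set of vectors in $\mathbb R^I$ with at most $n$ nonzero entries, all multiples of $\xi/n$, and with $\ell_1$ norm at most $C$.

**Probes.** The algorithm builds lists $\Pi_t$ of policies for the first $t-1$ steps. For $t>L$, a *probe* at $(t,x)$ is a triple $(\pi,\sigma,s)$ with $\pi\in\Pi_{t-L}$ and $\sigma$ ending at $(t,x)$. It runs $\pi$, plays the recommendations of $\sigma$, and succeeds if $(\sigma,s)$ occurs. For $t\le L$, a probe is a full history ending at $(t,x)$, attempted in the same way. Let $I_{t,x}$ be the set of probes at $(t,x)$.

**The subroutine PLAN.** Its input is a final step $h$, rewards for the steps before $h$, and a payoff $Z$ observed after playing a fixed sequence from step $h$. It builds a policy graph backward, starting from one terminal node at each $(h,x)$. For $t=h-1,\dots,1$ and each $x$, it does the following.

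1. For every probe $i$, recommendation $a$, observation $y=(o,x',s)$ and node $N$ at $(t+1,x')$, run $i$, then $a$, then $N$. Use fresh episodes to estimate
$$J(i,a,y,N)=\mathbb E\big[\mathbf 1\{i\text{ succeeds and step }t\text{ yields }y\}\cdot(\text{total payoff from step }t)\big]$$
within $\xi/C$.
2. For each $c\in\mathcal G(I_{t,x})$, create a node whose recommendation $a$ and successors $(N_y)$ maximize the score $\sum_y\sum_i c_i\hat J(i,a,y,N_y)$. Given $a$, this maximization separates over $y$.

Finally, PLAN evaluates each node at $(1,x_1)$ within $\xi$ and returns the best.

**Algorithm 2.** For $t\le L$, let $\Pi_t$ contain all recommendation sequences. For $t=L+1,\dots,H$, consider each window $\sigma$ ending at time $t$ and each $w\in\mathcal G(\{0,1\}^L)$. Call PLAN with $h=t-L$, zero rewards, the recommendations of $\sigma$ as the fixed sequence, and

$$Z=\xi+w(s)\mathbf 1\{\sigma\text{ occurs}\}.$$

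Add the returned policy, including this fixed sequence, to $\Pi_t$. At the end, return the output of PLAN with $h=H+1$, the true rewards and $Z=0$.

The analysis shows that one of the enumerated payoffs is nearly unbiased for reaching each hidden trust level. The algorithm never needs to know which one.

## 5 THEORETICAL RESULTS

We first establish reconstruction, then derive learning guarantees, and finally prove lower bounds. Throughout, $\varepsilon,\delta\in(0,1)$. Proofs are in Appendix B.

### 5.1 Reconstruction Properties of Ordered Trust

**Lemma 1 (Reconstruction inequality).** *Let $L=n-1$ and $\Lambda_n=(2/\Delta)^{n-1}$. Let $K_1,\dots,K_L$ be $n\times n$ $\mathrm{TP}_{n-1}$ matrices, and let $f_1,\dots,f_L\in[0,1]^n$ be $\Delta$-increasing. Put $F_{j,1}=\operatorname{diag}(f_j)$, $F_{j,0}=I-F_{j,1}$ and $T_s=F_{1,s_1}K_1\cdots F_{L,s_L}K_L$. For every row $v$, column $\alpha$ and nonnegative row $\nu$,*

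$$\sum_s\|vT_s\|_1\le\Lambda_n\sum_s|vT_s\mathbf1|, \tag{3}$$

$$\sum_s\nu\,|T_s\alpha|\le\Lambda_n\sum_s|\nu T_s\alpha|. \tag{4}$$

*Consequently, every model in $\mathfrak F_{n-1}$ is $(n-1,\Lambda_n,0)$-reconstructible.*

A linear combination of the two feedback outcomes can remove one sign change from $v$, and a totally positive transition cannot restore it. After $n-1$ steps, no cancellation is left. The argument requires both outcomes to be followed by the same kernel, which is why acceptance and rejection cannot replace the bit.

**Lemma 2 (Approximate reconstruction).** *Let $L_0=\lceil16\Delta^{-2}\ln n\rceil$. For every integer $k\ge1$, every model in $\mathfrak R_2$ or $\mathfrak F_2$ is $(kL_0,2,2^{-k})$-reconstructible.*

### 5.2 Learning Guarantees

**Proposition 1 (Learning from reconstruction).** *Suppose the true model belongs to a known class of $(L,\Lambda,\eta)$-reconstructible models, where $\eta\le c_0(\varepsilon/(nHX\Lambda))^3$ for a sufficiently small absolute constant $c_0$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy after*

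$$\Lambda^2U^{2L+3}\varepsilon^{-2}\operatorname{poly}\!\big(n,H,X,\log(U\Lambda/(\varepsilon\delta))\big)$$

*episodes. The returned model predicts the trajectory law of every policy within $\varepsilon/H$ in $\ell_1$.*

**Theorem 1 (Polynomial learning with one feedback bit).** *On $\mathfrak F_{n-1}$, each of the following returns an $\varepsilon$-optimal policy with probability at least $1-\delta$:*

*(a) Algorithm 1, using $(2U/\Delta)^{2n+1}\varepsilon^{-2}\operatorname{poly}(n,H,X,\log(U/(\Delta\varepsilon\delta)))$ episodes;*

*(b) Algorithm 2, using $(2HXU/(\Delta\varepsilon))^{O(n^3)}\log(2/\delta)$ episodes and arithmetic operations, and no oracle.*

These bounds involve no singular value, mixing time or visitation probability. For fixed $n$, they are polynomial in $H,X,U,1/\varepsilon$ and $1/\Delta$, so even a very noisy bit suffices.

**Theorem 2 (Quasi-polynomial learning).** *On $\mathfrak R_2$ and on $\mathfrak F_2$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ after*

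$$U^{O(\Delta^{-2}\log n\,\log(nHX/\varepsilon))}\operatorname{polylog}(2/\delta)$$

*episodes.*

Every model is $(H,1,0)$-reconstructible, so Proposition 1 also gives the upper bounds for $r=1$ in Table 1.

### 5.3 Structural Limitations

**Theorem 3 (Lower bounds).** *Fix $n\ge4$ and $\Delta\le1/(n+1)$. There are constants $c_n\in(0,1/3)$ and $C_n$ such that the following holds for all $U\ge3$ and $L\ge1$. A learner that returns an $\varepsilon$-optimal policy with probability at least $2/3$ on every model in the class needs at least the stated number of episodes.*

| | Class | $X$ | $H$ | $\varepsilon$ | Episodes |
|---|---|---|---|---|---|
| (a) | $\mathfrak R_n$ | $2$ | $L+2$ | $c_n^L$ | $\frac23(U-1)^L-2$ |
| (b) | $\mathfrak F_{n-2}$ | $2$ | $L+2$ | $c_n^L$ | $\frac23(U-1)^L-2$ |
| (c) | $\mathfrak F_n$ | $2$ | $\lfloor n/2\rfloor+1$ | $c_n^n$ | $\frac23(U-1)^{\lfloor n/2\rfloor-1}-C_n$ |
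| (d) | $\mathfrak R_1$ or $\mathfrak F_1$ | $L+1$ | $2L+2$ | $1/20$ | $\frac23(U-1)^L-3$ |

*The bounds hold even when $p,f,P_X$ are known and the trust kernel depends only on time, the physical state and the executed action.*

With $U=\lceil1/\varepsilon\rceil$, parts (a) and (b) require $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$ episodes. Theorem 1 therefore needs both the bit and the order $n-1$. Part (c) shows that the degree in $U$ must grow linearly with $n$.

## 6 EXAMPLES AND SCOPE

**Trust models covered.** The following kernels, and all their products, are totally positive of every order:

- Gaussian updates $P(\theta,\theta')\propto\exp(-(\theta'-m(\theta))^2/2\sigma^2)$ with $m$ nondecreasing (Karlin, 1968), which include discretized linear Gaussian trust models with nonnegative slope, of the kind used by Chen et al. (2020);
- transition matrices of continuous-time birth–death processes (Karlin & McGregor, 1959);
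- nondecreasing deterministic maps, including constant trust and resets.

Constant trust can violate uniform filter forgetting. If all actions reset trust at some step, the future depends on current trust only through the four-valued pair $(o,s)$. For $n\ge5$, such a model is not revealing for any window length. Theorem 1 covers both cases.

**Other POMDPs.** The proof of Theorem 1 uses only the factorization (1) and rewards that are known functions of $(t,x,a,y)$. It therefore applies to every POMDP with $n$ hidden states, action-dependent $\mathrm{TP}_{n-1}$ transitions, a $\Delta$-increasing binary observation and such rewards. In particular, if the response affects the reward but neither transition, it can itself serve as the bit.

**Limitations.** Episodes must restart from the same trust distribution. Total positivity is not preserved by unobserved mixtures of kernels. The running time in Theorem 1(b) establishes tractability but is too large for practical use.

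## 7 CONCLUSION

The order structure of trust determines how hard it is to learn good advice. A monotone likelihood ratio brings the sample complexity from exponential to quasi-polynomial. Total positivity of order $n-1$ makes the problem polynomial, provided the advisor observes a signal of trust that does not itself change the dynamics. Natural next questions are whether the running-time exponent can be reduced to $O(n)$, and what is possible in one uninterrupted interaction.

## A NOTATION AND STANDARD FACTS

Measures on trust levels are rows and functions of trust are columns. Absolute values and inequalities of vectors are entrywise. Sign changes are counted after deleting zeros. We use four standard facts.

**(F1)** Products of $\mathrm{TP}_r$ matrices are $\mathrm{TP}_r$, by the Cauchy–Binet formula. Nonnegative diagonal matrices are $\mathrm{TP}_r$ for all $r$. The nonzero rows of a $\mathrm{TP}_2$ matrix, once normalized, increase in likelihood ratio order and hence in stochastic order.

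**(F2)** If $K$ is $\mathrm{TP}_r$ and $v$ has at most $r-1$ sign changes, then $vK$ has no more sign changes than $v$ (Karlin, 1968, Chapter 5).

**(F3)** A finite subset of $\mathbb R^n$ contains at most $n$ vectors that express every member with coefficients in $[-1,1]$ (Awerbuch & Kleinberg, 2008).

**(F4)** Suppose an unknown distribution is within $\xi/6$ in $\ell_1$ of one of $N$ known distributions. Then $O(\xi^{-2}\log(2N/\delta))$ samples suffice to estimate it within $\xi$, with probability at least $1-\delta$ (Devroye & Lugosi, 2001, Chapter 6).

## B PROOFS

### B.1 Lemma 1

Fix a nonnegative column $\gamma$. We prove by induction on $k\le n-1$ that, for any $k$ steps of the stated form and any $v$ with at most $k$ sign changes,

$$\sum_{s\in\{0,1\}^k}|vT_s|\,\gamma\le(2/\Delta)^k\sum_{s\in\{0,1\}^k}|vT_s\gamma|. \tag{5}$$

For $k=0$, the entries of $v$ have one sign, so $|v|\gamma=|v\gamma|$. Now let $k\ge1$. Write $f,F_0,F_1,K$ for the first step and $T'_{s'}$ for the product of the remaining steps.

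**Step 1: Removing a sign change.** Suppose $v$ has a sign change. Choose $i$ such that $v(i)\ne0$ and the next nonzero entry has the opposite sign. Put $c_0=f(i)$ and $c_1=f(i+1)$. If $v$ has no sign change, put $c_0=0$ and $c_1=1$. In either case $c_1-c_0\ge\Delta$. Define

$$w_j=v(F_1-c_jI)=(1-c_j)\,vF_1-c_j\,vF_0,\qquad j=0,1. \tag{6}$$

In the first case, $f-c_j$ is nonpositive up to $i$ and nonnegative after $i$. Multiplying by it removes the chosen sign change and creates none. In the second case, $w_j$ has no sign change. Thus $w_j$ has at most $k-1\le n-2$ sign changes. By (F2), so does $w_jK$.

**Step 2: Returning to the two outcomes.** Define the seminorms

$$A(w)=\sum_{s'}|wKT'_{s'}|\gamma,\qquad B(w)=\sum_{s'}|wKT'_{s'}\gamma|.$$

The induction hypothesis gives $A(w_j)\le(2/\Delta)^{k-1}B(w_j)$. Inverting (6) gives

$$vF_1=\frac{c_1w_0-c_0w_1}{c_1-c_0},\qquad vF_0=\frac{(1-c_1)w_0-(1-c_0)w_1}{c_1-c_0}.$$

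Hence $A(vF_0)+A(vF_1)\le(A(w_0)+A(w_1))/\Delta$. Equation (6) also gives $B(w_0)+B(w_1)\le2(B(vF_0)+B(vF_1))$. Combining these bounds proves (5).

**Step 3: Consequences.** Every $v\in\mathbb R^n$ has at most $n-1$ sign changes, so $\gamma=\mathbf1$ gives (3). For (4), transpose and apply (5) with $v=(K_L\alpha)^\top$, feedback vectors $f_L,\dots,f_1$, matrices $K_{L-1}^\top,\dots,K_1^\top,I$, and $\gamma=\nu^\top$.

For the last assertion, the feedback strings must be summed with the recommendations held fixed. We therefore use the following form of (2), in which all recommendation sequences count with full weight:

$$\|v\|_{(H)}\le\Lambda\sum_\omega|vT_\omega\mathbf1|+\eta\|v\|_1, \tag{2'}$$

where $\omega$ ranges over the next $\min(L,H+1-t)$ steps. Condition (2) implies (2′), and (2′) implies (2) with constant $\Lambda U^L$. The constant $\Lambda_n$ in the last assertion of the lemma refers to (2′), and Proposition 1 is proved below under either form.

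If at most $L$ steps remain, (2′) is immediate. Otherwise, a continuation cannot increase total absolute mass, so

$$\|v\|_{(H)}\le\sum_{\sigma,s}\|vT_{\sigma,s}\|_1\le\Lambda_n\sum_{\sigma,s}|vT_{\sigma,s}\mathbf1|,$$

by applying (3) to each window $\sigma$. □

### B.2 Lemma 2

We combine order with the mutual-information argument of Sharan et al. (2018). Call the feedback bit in $\mathfrak F_2$, or the response in $\mathfrak R_2$, the *informative bit*. Fix a policy and $v$ with $\|v\|_1=1$. At any later moment, define

$$m=\sum_\omega\pi(\omega)\|vT_\omega\|_1,\qquad d=\sum_\omega\pi(\omega)|vT_\omega\mathbf1|,$$

where $\omega$ is the history observed so far. By the triangle inequality, $m$ is nonincreasing and $d$ is nondecreasing, including between the stages of a step.

**Step 1: One block.** Draw the starting trust $I$ from $|v|$, and consider the moment just before the $j$th informative bit. Given the history, let $w_i$ be the posterior probability of $I=i$. Given also $I=i$, let $b^i$ be the law of current trust and $q_i$ the mean of the bit. With $\epsilon_i=\operatorname{sign}v(i)$,

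$$m=\mathbb E\Big\|\sum_i\epsilon_iw_ib^i\Big\|_1,\qquad d=\mathbb E\Big|\sum_i\epsilon_iw_i\Big|.$$

Comparing each $b^i$ with $\sum_l w_lb^l$ gives $m\le d+\mathbb E\sum_{i,l}w_iw_l\|b^i-b^l\|_1$.

By (F1), the $b^i$ are stochastically ordered. For $i<l$, the tail differences $D_c=\sum_{\theta>c}(b^l-b^i)(\theta)$ are therefore nonnegative. Summation by parts gives

$$q_l-q_i\ge\Delta\sum_cD_c\ge\tfrac\Delta2\|b^l-b^i\|_1.$$

Let $\iota_j$ be the mutual information between $I$ and this bit, conditional on the history. Pinsker's inequality gives

$$\iota_j\ge2\,\mathbb E\operatorname{Var}_w(q)=\mathbb E\sum_{i,l}w_iw_l(q_i-q_l)^2.$$

By Cauchy–Schwarz, $m\le d+(2/\Delta)\sqrt{\iota_j}$. The chain rule gives $\sum_j\iota_j\le\ln n$, so $\iota_j\le\Delta^2/16$ for some $j\le L_0$. By monotonicity and homogeneity, $m\le d+\|v\|_1/2$ after $L_0$ steps, for every $v$.

**Step 2: Iteration.** Let $m_k,d_k$ be the values after $k$ blocks. Applying Step 1 to each $vT_\omega$ at the start of block $k$ gives $m_k\le d_k+m_{k-1}/2$. Hence $m_k\le2d_k+2^{-k}\|v\|_1$. The value of $d$ at the end of the episode is at most $m_k$, and maximizing over policies proves (2). If fewer than $kL_0$ steps remain, (2) is immediate. □

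### B.3 Proposition 1, Theorem 1(a) and Theorem 2

We may assume $L\le H$. Put $\Gamma=2\Lambda$ under (2) and $\Gamma=2\Lambda U^L$ under (2′). Let $\varepsilon'=\varepsilon/(4nH^2X)$ and $B=2\Lambda U^{L+1}$. Let $m$ be the least positive integer with

$$2^m>(1+2m\Gamma^2/\varepsilon'^2)^n,$$

so that $m=O(n\log(n\Gamma/\varepsilon'))$. Set $\xi=\varepsilon'/(8B\sqrt m)$. We use (2′) only with $\eta=0$. In both cases the hypothesis gives $\eta\le\varepsilon'/(8\sqrt m)$, and thus

$$\zeta:=2B\xi+2\eta\le\varepsilon'/(2\sqrt m).$$

Assume for now that all estimates are accurate. Then the true model $M^\star$ survives, and every survivor is within $2\xi$ of it in every completed experiment. If the algorithm stops, the returned model has trajectory error at most $\varepsilon/H$ under every policy. It predicts every value within $\varepsilon/2$, so its optimal policy is $\varepsilon$-optimal. It remains to bound the number of rounds.

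**Step 1: Representing values by windows.** At $(t,x)$, write $Q^Nw=\sum_\omega w(\omega)T^N_\omega\mathbf1$ for a model $N$ and a function $w$ of the next $\min(L,H+1-t)$ steps. Under (2), call $w$ *admissible* if $|w(\omega)|\le\Lambda\pi(\omega)$ for some policy $\pi$. Under (2′), call it admissible if $|w|\le\Lambda$. In either case the admissible set is compact and convex, and $\|Q^Nw\|_\infty\le\Gamma/2$ in every model $N$.

Let $\alpha(\theta)$ be the expectation in $M$, under some policy, of a function of the future bounded by one. Then $v\alpha\le\|v\|_{(H)}$ for all $v$. The right side of (2), or of (2′), is the support function of $\{Q^Mw+r:w\text{ admissible},\ \|r\|_\infty\le\eta\}$. By separation, some admissible $w$ satisfies $\|\alpha-Q^Mw\|_\infty\le\eta$.

**Step 2: Localizing a disagreement.** Suppose a policy $\pi$ is added. There are a survivor $M$ and a function $|\chi|\le1$ of the trajectory with

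$$|\mathbb E^\pi_M\chi-\mathbb E^\pi_\star\chi|>\varepsilon/(2H).$$

For each history $\tau$, let $\alpha_\tau(\theta)$ be the continuation value of $\chi$ under $\pi$ in $M$. Choose $w_\tau$ for it by Step 1, with $w_\tau=\chi(\tau)$ for complete trajectories. Define

$$e^N_\tau=Q^Nw_\tau-\sum_{a,y}\pi(a\mid\tau)\,T^N_t(x,a,y)\,Q^Nw_{\tau ay}.$$

Then $\|e^\star_\tau\|_\infty\le\Gamma$. The Bellman equation for $\alpha_\tau$ gives $\|e^M_\tau\|_\infty\le2\eta$. By importance weighting, $e^N_\tau(\theta)$ is the expectation in $N$, under uniform recommendations from $(t,x,\theta)$, of a function $\psi_\tau$ of the next $L+1$ steps. This function does not depend on $N$, and $|\psi_\tau|\le B$.

Let $b_\tau=\mu^\star T^\star_\tau$. Summing over all incomplete histories telescopes:

$$\sum_\tau\pi(\tau)\,b_\tau e^\star_\tau=\mu^\star Q^\star w_\emptyset-\mathbb E^\pi_\star\chi.$$

The uniform experiment shows that the first term on the right is within $2B\xi+\eta$ of $\mathbb E^\pi_M\chi$. The sum therefore has magnitude at least $\varepsilon/(4H)$. By the pigeonhole principle and (F3), there are a pair $(t,x)$ and a history $\tau_0$ ending there such that $e=e^\star_{\tau_0}$ satisfies

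$$\sum_{\tau\text{ ending at }(t,x)}\pi(\tau)\,|b_\tau e|\ge\varepsilon'. \tag{7}$$

In contrast, every previously listed policy $\pi'$ satisfies

$$\sum_{\tau\text{ ending at }(t,x)}\pi'(\tau)\,|b_\tau e|\le\zeta. \tag{8}$$

Indeed, the left side of (8) is the true expectation of $\mathbf 1\{x_t=x\}\operatorname{sign}(b_\tau e)\psi_{\tau_0}$ in the experiment $(\pi',t)$. The same expectation in $M$ is at most $2\eta$, and the two differ by at most $2B\xi$.

**Step 3: Counting rounds.** Suppose that $m$ rounds produce the same $(t,x)$, with policies $\pi_k$ and vectors $e_k$. Put $g_k=\sum_\tau\pi_k(\tau)\operatorname{sign}(b_\tau e_k)b_\tau$, summing as in (7). Then $\|g_k\|_2\le1$, $g_ke_k\ge\varepsilon'$, and $|g_je_k|\le\zeta$ for $j<k$.

Let $\rho=\varepsilon'^2/(2n\Gamma^2)$ and $\Sigma_k=\rho I+\sum_{j<k}g_j^\top g_j$. We have $e_k^\top\Sigma_ke_k\le\varepsilon'^2/2+m\zeta^2\le\varepsilon'^2$. By Cauchy–Schwarz, $g_k\Sigma_k^{-1}g_k^\top\ge1$, so each update at least doubles the determinant. Bounding the determinant by the trace gives $2^m\le(1+m/(n\rho))^n$, contrary to the choice of $m$. Thus fewer than $HXm$ policies are added.

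**Step 4: Sampling.** A model has $O(HX^2Un^2)$ entries. Suppose two models have initial laws and one-step laws within $\xi/(6(H+1))$ in $\ell_1$. By coupling, their trajectory laws are within $\xi/6$ under every policy. The class therefore has a $\xi/6$-cover of logarithmic size $O(HX^2Un^2\log(nHX/\xi))$. Apply (F4) to each of the at most $H^2Xm$ experiments, with fresh samples, and take a union bound. This proves Proposition 1.

Theorem 1(a) follows from Lemma 1. Theorem 2 follows from Lemma 2 with $k=O(\log(nHX/\varepsilon))$. □

### B.4 Theorem 1(b)

Let $S=X(2XU)^L$, which bounds the number of windows ending at a given time, and let $W=(4X)^L$. Set

$$\kappa=\frac{\varepsilon}{3nH^2S},\qquad C=\frac{n2^L\Lambda_n}{\kappa},\qquad A=H+C+1,\qquad\xi=\frac{\kappa}{2HW(A+4X)+4}.$$

All total payoffs have magnitude at most $A$. Assume that all estimates have their prescribed accuracy. We use the following observation twice.

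$(\ast)$ *If $v,g_i\in\mathbb R^n$ satisfy $|v\cdot\alpha|\le C\max_{i\in I}|g_i\cdot\alpha|$ for all $\alpha$, then $v=\sum_ic_ig_i$ for some $c$ within $\ell_1$ distance $\xi$ of $\mathcal G(I)$.*

Separation gives a representation with $\|c\|_1\le C$. A basic solution minimizing $\|c\|_1$ has at most $n$ nonzero entries. Rounding them toward zero proves $(\ast)$.

As in truncation arguments for policy covers (Mhammedi et al., 2023), we discard poorly reached states in the analysis. Call $(t,x,\theta)$ *covered* if some policy in $\Pi_t$ reaches it with probability at least $\kappa$. Let $E_t$ be the event that $(j,x_j,\theta_j)$ is covered for all $j\le t$. For $t\le0$ this is the sure event.

**Step 1: Probes span the truncated beliefs.** For a history $\tau$ ending at $(t,x)$, define the policy-independent vector $v_\tau$ by

$$\pi(\tau)v_\tau(\theta)=\mathbb P^\pi(\tau,\ \theta_t=\theta,\ E_{t-L}).$$

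The truncation is delayed by $L$ steps so that (4) can be applied. Note that $v_\emptyset=\mu$ and $v_{\tau ay}\le v_\tau T_t(x,a,y)$. For a probe $i$, let $g_i(\theta)$ be the probability that it succeeds with $\theta_t=\theta$.

If $t\le L$, then $v_\tau$ is itself some $g_i$, and we put $m_\tau=1$. If $t>L$, then $v_\tau=v'T_{\sigma,s}$, where $v'$ is supported on the levels covered at the start $(t-L,\bar x)$ of $\sigma$. Put $m_\tau=\|v'\|_1$. For each covered level, choose a policy in $\Pi_{t-L}$ that reaches it with probability at least $\kappa$. Let $\nu$ be the sum, over these at most $n$ policies, of the vectors $\mathbb P(x_{t-L}=\bar x,\theta_{t-L}=\cdot)$. Then $v'\le(m_\tau/\kappa)\nu$, and (4) gives

$$|v_\tau\alpha|\le\frac{m_\tau}{\kappa}\,\nu|T_{\sigma,s}\alpha|\le\frac{m_\tau\Lambda_n}{\kappa}\sum_{s'}|\nu T_{\sigma,s'}\alpha|\le m_\tau C\max_i|g_i\alpha|.$$

So $(\ast)$ applies to $v_\tau/m_\tau$ whenever $m_\tau>0$. Since $L$ steps have at most $W$ observation sequences, $\sum_\tau\pi(\tau)m_\tau\le W$ at each time, under every policy.

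**Step 2: Guarantee for PLAN.** Let $G(x,\theta)=\mathbb E[Z\mid x_h=x,\theta_h=\theta]$ under the fixed sequence, and suppose $G\ge0$. We claim that the expected payoff $J$ of the returned policy satisfies, for every $\pi$,

$$J\ge\mathbb E^\pi\Big[\mathbf 1_{E_{h-L}}\Big(\sum_{t<h}R_t+G(x_h,\theta_h)\Big)\Big]-(\kappa-2\xi), \tag{9}$$

where $R_t$ denotes the rewards supplied to this call.

Let $\alpha_N$ be the true value vector of node $N$. Put $V(v)=\max_Nv\alpha_N$, over the nodes at the relevant time and physical state. All $\alpha_N$ are nonnegative, so $V$ is monotone.

By Step 1, there is a grid vector whose score for every choice $(a,(N_y))$ is within $(A+4X)\xi$ of the true value of that choice at $v_\tau/m_\tau$. Rounding contributes $A\xi$, and estimation contributes $\xi$ for each of the $4X$ observations. The node created for this grid vector, together with monotonicity, gives

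$$V(v_\tau)\ge\sum_y\big[R_t\,v_{\tau ay}\mathbf1+V(v_{\tau ay})\big]-2m_\tau(A+4X)\xi$$

for every $a$. This is trivial if $m_\tau=0$. Weight by $\pi(\tau)\pi(a\mid\tau)$ and sum over $a$, $\tau$ and $t<h$. The errors total at most $2HW(A+4X)\xi$, and the final selection loses at most $2\xi$. Their sum is $\kappa-2\xi$, which proves (9).

**Step 3: Uncovered states are rare.** Fix $t>L$ and put $h=t-L$. Fix an uncovered $(t,x,\theta)$ and a window $\sigma$ ending at $(t,x)$. Let $G^\circ$ be column $\theta$ of $\sum_sT_{\sigma,s}$. By (3),

$$|vG^\circ|\le2^L\Lambda_n\max_s|vT_{\sigma,s}\mathbf1|\qquad\text{for all }v.$$

Extend $G^\circ$ by zero to physical states other than the start of $\sigma$. By $(\ast)$, one of the calls made for $\sigma$ has $G^\circ\le G\le G^\circ+2\xi$. Its output belongs to $\Pi_t$, and $(t,x,\theta)$ is uncovered, so $J<\kappa+2\xi$. Recommendation probabilities are at most one, so (9) gives, for every $\pi$,

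$$\mathbb P^\pi(E_{t-1},\ \sigma\text{ occurs},\ \theta_t=\theta)\le\mathbb E^\pi[\mathbf 1_{E_{h-L}}G^\circ(x_h,\theta_h)]\le2\kappa.$$

For $t\le L$, summing over recommendation sequences shows that any policy reaches a given uncovered state with probability at most $U^L\kappa$. Summing over the first uncovered state now gives $\mathbb P^\pi(E_H^c)\le2nHS\kappa$.

Apply (9) to the final call, with $\pi$ optimal. The loss is at most $2nH^2S\kappa+\kappa\le\varepsilon$.

**Step 4: Complexity.** Put $D=2HXU/(\Delta\varepsilon)$, and note that $n\le1+1/\Delta\le D$. The quantities $S,W,C,A,1/\xi$ are $D^{O(n)}$, and $|\mathcal G(I)|\le(|I|(2nC/\xi+1))^n$. Hence each $\Pi_t$ and each $I_{t,x}$ has size $D^{O(n^2)}$, and each call creates $D^{O(n^3)}$ nodes. These bounds do not compound across steps. By Hoeffding's inequality and a union bound, all estimates reach the required accuracy with $D^{O(n^3)}\log(2/\delta)$ episodes and operations. □

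### B.5 Theorem 3

We build combination locks, as in Krishnamurthy et al. (2016) and Jin et al. (2020), subject to the order constraints. Let $p(\theta)=f(\theta)=\theta/(n+1)$ throughout. Call the fallback action $0$ and the other $U-1$ actions *letters*. The only reward is $1$, for executing a letter at the last step. A *code* is a string $z$ of $L$ letters.

**Step 1: Reduction to search.** We will construct models $M_z$ and a reference model $M_0$ with three properties.

1. An episode executes at most one code.
2. A trajectory that does not execute $z$ has the same probability in $M_z$ and $M_0$.
3. No policy is $\varepsilon$-optimal in more than $J$ of the models $M_z$.

Consider a learner that uses $N$ episodes. By property 2, its success probability in $M_z$ is at most

$$\mathbb P_0(\text{some episode executes }z)+\mathbb P_0(\text{the output is }\varepsilon\text{-optimal in }M_z).$$

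Summing over $z$ gives $\frac23(U-1)^L\le N+J$.

**Step 2: A family of kernels.** Let $\varphi_0,\dots,\varphi_{n-1}\in\mathbb R^n$ be the orthonormal polynomials on $[n]$, with positive leading coefficients. The last is a positive multiple of $(-1)^{n-\theta}\binom{n-1}{\theta-1}$. For $D\subseteq[n-1]$, define

$$K_D=\frac1n\,p\mathbf1^\top+\sum_{k\in D}\lambda^k\varphi_k\varphi_k^\top.$$

Then $K_D\mathbf1=p$. Suppose $[m-1]\subseteq D$, and expand an $m\times m$ minor by Cauchy–Binet, giving the first summand index $0$. The unique term of lowest order in $\lambda$ uses the indices $0,\dots,m-1$. For $m=1$ its coefficient is an entry of $p/n$. For $m\ge2$ it is a positive multiple of a product of two Vandermonde determinants, because $p$ equals $\frac12\mathbf1$ plus a multiple of $\varphi_1$. In both cases it is positive. Minors of order greater than $|D|+1$ vanish.

We may therefore fix $\lambda=\lambda(n)>0$ so small that every $K_{[d]}$ is $\mathrm{TP}_n$ and $K_{[n-3]\cup\{n-1\}}$ is $\mathrm{TP}_{n-2}$. The stochastic kernels $\operatorname{diag}(p)^{-1}K_D$ inherit these properties.

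**Step 3: The locks for (a)–(c).** Put $K^-=K_{[d]}$, and choose $d$, $K^+$ and $L$ as follows.

| Part | $d$ | $K^+$ | $L$ |
|---|---|---|---|
| (a) | $n-2$ | $K_{[n-1]}$ | arbitrary |
| (b) | $n-3$ | $K_{[n-3]\cup\{n-1\}}$ | arbitrary |
| (c) | $\lfloor n/2\rfloor-1$ | $K_{[n-1]}$ | $d$ |

The physical state is *live* or *dead*, and it starts live. In $M_z$, the initial trust law is $(\mathbf1+\varphi_{n-1})^\top/n$. At a live step $j\le L$:

- executing $z_j$ applies the trust kernel $\operatorname{diag}(p)^{-1}K^+$;
- executing another letter applies $\operatorname{diag}(p)^{-1}K^-$;
- executing $0$ leads to the dead state, where trust stays at level $1$ and there is no reward.

The matrix (1) for an accepted letter is thus $F_sK^\pm$. At step $L+1$, trust stays at $n$ if it equals $n$, and otherwise moves to $1$. Step $L+2$ is the reward step. The reference model $M_0$ starts from uniform trust and uses $K^-$ for every letter.

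Split the unnormalized belief in $M_z$ as $b+v$, where $b$ evolves from $\mathbf1^\top/n$ and $v$ evolves from $\varphi_{n-1}^\top/n$. Let $\mathcal P_k$ denote the rows that are polynomials of degree at most $k$. We claim that at every live step $j\le L$,

$$bF_sK^+=bF_sK^-\qquad\text{and}\qquad vF_s\perp\mathcal P_d. \tag{10}$$

Multiplication by $F_s$ maps $\mathcal P_k$ into $\mathcal P_{k+1}$ and $\mathcal P_k^\perp$ into $\mathcal P_{k-1}^\perp$. Each $K_D$ preserves $\mathcal P_k$, and preserves $\mathcal P_k^\perp$ for $k\ge1$. The claim follows by induction in each case.

- In (a), there is no factor $F_s$. We have $b\in\mathcal P_{n-2}$, and $v$ is a multiple of $\varphi_{n-1}^\top$.
- In (b), $b\in\mathcal P_{n-3}$, so $bF_s\perp\varphi_{n-1}$. Also $v$ is a multiple of $\varphi_{n-1}^\top$, so $vF_s\perp\mathcal P_{n-3}$. Applying $K^\pm$ restores both invariants.
- In (c), before step $j$ we have $b\in\mathcal P_{j-1}$ and $v\perp\mathcal P_{n-1-j}$. This suffices because $j\le d$ and $n-2-j\ge d$.

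Since $d\ge1$, (10) implies $vF_sK^-=0$ and $vF_sp=vF_s(\mathbf1-p)=0$. Thus $b$ evolves exactly as in $M_0$, while $v$ is annihilated at the first wrong letter or fallback. This proves property 2.

**Step 4: Values for (a)–(c).** We may assume that the last recommendation is a letter, since this can only raise the value. The expected reward from the live state at step $L+1$ is then the column $\rho$ with $\rho(n)=p(n)$ and $\rho(\theta)=p(1)$ for $\theta<n$. The value of $\pi$ in $M_z$ is

$$V_0(\pi)+\sum_s\pi(z\mid s)\,\beta_s,\qquad\beta_s=\tfrac1n\varphi_{n-1}^\top F_{s_1}K^+\cdots F_{s_L}K^+\rho.$$

Here $V_0$ is the value in $M_0$, and $\pi(z\mid s)$ is the probability of recommending $z$ along acceptances with feedback $s$. In (a) the sum has a single term. Since $F_0+F_1=I$,

$$\sum_s\beta_s=\tfrac1n\lambda^{(n-1)L}\varphi_{n-1}(n)\,(p(n)-p(1))=:2\varepsilon_L>0.$$

Every policy that always recommends letters maximizes $V_0$. So the optimum in $M_z$ is at least $\max V_0+2\varepsilon_L$, and an $\varepsilon_L$-optimal policy must satisfy $\sum_s\pi(z\mid s)|\beta_s|\ge\varepsilon_L$. Because $\sum_z\pi(z\mid s)\le1$, property 3 holds with $J=\sum_s|\beta_s|/\varepsilon_L$.

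In (a), $J=2$. In (b), $\beta_s$ is a positive multiple of $\prod_j\varphi_{n-1}^\top F_{s_j}\varphi_{n-1}\ge0$, so again $J=2$. In (c), $J$ depends only on $n$. Choosing $c_n<1/3$ with $c_n^L\le\varepsilon_L$ for all $L\ge1$ proves (a)–(c).

**Step 5: The lock for (d).** Let $\bar\nu$ be the law of $1+\mathrm{Bin}(n-1,\frac12)$. Let $\nu_+$ and $\nu_-$ be its conditional laws on even and odd levels. They have equal moments up to degree $n-2\ge2$, so they induce the same law of $(o,s)$, with acceptance probability $1/2$.

The physical state $x\in\{0,\dots,L\}$ counts executed letters, capped at $L$. In $M_z$, trust starts from $\nu_+$. During the first $2L$ steps, trust is redrawn from $\bar\nu$ if $x<L$ and a letter other than $z_{x+1}$ is executed. Otherwise it is redrawn from whichever of $\nu_\pm$ matches its current parity.

At step $2L+1$, if $x=L$, even trust moves to $n$ and odd trust moves to $1$. If $x<L$, trust moves to $1$ or $n$ with equal probability. Step $2L+2$ is the reward step. In $M_0$, the initial draw and the first $2L$ redraws all use $\bar\nu$.

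The observations through step $2L+1$ carry no information about parity. Given them, the final trust in $M_z$ is $n$ if $z$ was executed within the first $2L$ steps, and is otherwise uniform on $\{1,n\}$. This gives property 2. The value of a policy that ends with a letter is

$$\tfrac12+\big(p(n)-\tfrac12\big)\,\mathbb P_0^\pi(z\text{ is executed}).$$

Repeating each letter until it is accepted executes $z$ with probability at least $1/2$. Since $p(n)-\frac12\ge\frac3{10}$, a $\frac1{20}$-optimal policy must execute $z$ with probability at least $1/3$. Hence $J=3$, which proves (d). □
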